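# Viscosity approximation at the critical noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a closed convex subset of a separable Hilbert space, $S$ a nonexpansive mapping, $A$ an inverse strongly monotone operator and $f$ a contraction. Let $\Omega\ne\emptyset$ be the set of fixed points of $S$ that solve the variational inequality for $A$. We study the process
$$x_{n+1}=P_Q\big(\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)+\sqrt{\alpha_n}\,X_n\big),$$
where the errors $X_n$ are i.i.d., centered and square integrable. Suppose that the parameters satisfy the usual conditions and that the errors lie in the closed span of $\Omega-\Omega$. We prove that the law of $x_n$ converges, and that its limit depends only on $\Omega$, $f$ and the covariance of the errors. No smoothness, error bound, compactness or interior point is needed.

In finite dimension we also treat bounded errors in arbitrary directions, for constant $\lambda_n$ and slowly varying $\alpha_n$. Every limit law is then invariant for a diffusion with an additional monotone drift, which obeys a barrier inequality. This description is exact when the transversal part of the error has constant length, and the laws may fail to converge. For piecewise affine data the additional drift reduces to normal reflection, and the laws converge.

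## 1. Introduction

Let $\mathcal H$ be a separable real Hilbert space. The following hypotheses are in force everywhere.

- **(A1)** $Q\subset\mathcal H$ is nonempty, closed and convex.
- **(A2)** $S:Q\to Q$ is nonexpansive.
- **(A3)** $A:Q\to\mathcal H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for some $\nu>0$.
- **(A4)** $f:Q\to Q$ is a contraction with coefficient $\rho<1$.
- **(A5)** The closed convex set $\Omega=\{q\in Q: Sq=q,\ \langle Aq,x-q\rangle\ge0\ \forall x\in Q\}$ is nonempty.
- **(A6)** $X,X_0,X_1,\dots$ are i.i.d. centered square integrable vectors with covariance $\Sigma$.

Takahashi and Toyoda [19] approximated points of $\Omega$ weakly. Iiduka and Takahashi [11] obtained strong convergence by adding an anchor. Replacing the anchor by Moudafi's viscosity term [16], May [15] considered the algorithm
$$x_1\in Q,\qquad x_{n+1}=P_Q\big(\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)+e_n\big),\tag{1.1}$$
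where $\alpha_n\in(0,1]$ and $\lambda_n\in[0,2\nu]$ satisfy

- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $0<\liminf\lambda_n\le\limsup\lambda_n<2\nu$;
- **(C3)** $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- **(C4)** $\lambda_{n+1}-\lambda_n=o(\alpha_n)$ or $\sum|\lambda_{n+1}-\lambda_n|<\infty$.

He proved that $x_n$ tends to the fixed point $q^*$ of $P_\Omega f$ if $\|e_n\|$ is summable or $o(\alpha_n)$. He also treated an implicit version, and tested (1.1) with small random errors. The striking feature of this theorem is that the limit forgets $S$, $A$ and $\lambda_n$. The algorithm behaves as if the projection $P_\Omega$ were available.

In this paper we ask whether this remains true when the errors are large enough to be seen in the limit. For $e_n=\varepsilon_nX_n$ with $\varepsilon_n=o(\sqrt{\alpha_n})$, the computation in Lemma 2.2 shows that $x_n$ still tends to $q^*$ in mean square. The critical case is therefore
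$$x_{n+1}=P_Q\big(\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n)+\sqrt{\alpha_n}\,X_n\big).\tag{1.2}$$
Its implicit version asks for a square integrable random point $x_t$, independent of $X$, such that
$$x_t\overset{\text{law}}=P_Q\big(tf(x_t)+(1-t)SP_Q(x_t-\lambda(t)Ax_t)+\sqrt t\,X\big).\tag{1.3}$$
This determines the law $\mu_t$ of $x_t$. We compare both processes with the invariant law $\pi_h$ of the ideal chain
$$Z_{k+1}=P_\Omega\big(hf(Z_k)+(1-h)Z_k+\sqrt h\,\Gamma_k\big),\tag{1.4}$$
where the $\Gamma_k$ are independent centered Gaussian vectors with covariance $\Sigma$. Laws are compared in the quadratic Wasserstein distance $W_2$. The answer has two parts.

**Tangent errors** (Theorems 3.1 and 5.1). Suppose that $X$ takes values in the closed span of $\Omega-\Omega$. This is automatic if $\Omega$ lies in no closed hyperplane. Under (C1)–(C4), the law of $x_n$ converges to $\pi=\lim_{h\to0}\pi_h$. If $\Omega$ is finite dimensional, $\pi$ is the invariant law of the diffusion with drift $f(y)-y$ that is normally reflected in $\Omega$. The case $X=0$ is May's convergence theorem.

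**Arbitrary errors** (Theorems 4.1, 4.2 and 5.1). Let $\mathcal H=\mathbb R^d$, let $X$ be bounded and $\lambda_n\equiv\lambda\in(0,2\nu)$, and assume (C1) and

- **(C5)** $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$.

The mappings can now convert transversal noise into a drift $-\mathcal M$. We prove that $\mathcal M$ is always maximal monotone and satisfies
$$\langle \mathcal My,q-y\rangle\le\tfrac12(\text{transversal variance}).$$
This is the inequality satisfied by the gradient of a self-concordant barrier [17]. When the transversal error has constant length, a single mapping $S$ produces all the laws that this description allows. For piecewise affine data only normal reflection occurs.

Earlier work on stochastic Halpern-type iterations concerns residuals, or regimes in which the iterates converge to a point. See Bravo and Contreras [5], Pischke and Powell [18], Colao and Foglia [8] and Iiduka [10].

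The closest results to ours come from diffusion theory. Reflection in convex sets and its monotone generalization are due to Tanaka [20] and Cépa [7]. Chains with exact projections, such as (1.4), are used for sampling in [6, 13]. Maticiuc, Răşcanu, Słomiński and Topolewski [14] allow a nonexpansive retraction onto a set with nonempty interior. Noise-induced drift was analysed by Katzenberger [12] for smooth dynamics near a normally attracting manifold. For convex gradient flows with isotropic noise, Ambrosio, Savaré and Zambotti [1] proved a stability theorem that allows the dimension to collapse. Our mappings need not be retractions, smooth, or of gradient type.

Section 2 collects the tools. Sections 3 and 4 treat the implicit algorithm, for tangent and for arbitrary errors. Section 5 treats the explicit algorithm and an application to sampling. Section 6 contains two examples.

## 2. Preliminaries

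We put $\sigma=1-\rho$ and translate so that $0\in\Omega$. The law of $Y$ is denoted by $\mathcal L(Y)$. The laws with finite second moment form a complete metric space $(\mathcal P_2,W_2)$. Standard facts on nonexpansive and monotone operators are taken from [3]. The constant $C$ may change from line to line.

Extend $f$ to $\mathcal H$ as $f\circ P_Q$, and set $T_\lambda=SP_Q(I-\lambda A)P_Q$. Then (1.2) reads $x_n=P_Qy_n$, where $y_1=x_1$ and
$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)T_{\lambda_n}y_n+\sqrt{\alpha_n}\,X_n.\tag{2.1}$$
Since $\|x_{n+1}-y_{n+1}\|\le\sqrt{\alpha_n}\|X_n\|$, it suffices to study $y_n$. For the same reason, in the proofs we replace $\mu_t$ by the invariant law of (2.1) with $\alpha_n\equiv t$ and $\lambda_n\equiv\lambda(t)$.

**Lemma 2.1.** *For $0\le\lambda\le2\nu$, the mapping $T_\lambda$ is nonexpansive and fixes every point of $\Omega$. If $\lambda_i\to\lambda\in(0,2\nu)$, $y_i\rightharpoonup y$ and $y_i-T_{\lambda_i}y_i\to0$, then $y\in\Omega$.*

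*Proof.* The first assertion follows from [15, Lemma 2.4]. Since $\|T_\lambda x-T_{\lambda'}x\|\le|\lambda-\lambda'|\|AP_Qx\|$, demiclosedness gives $T_\lambda y=y$. The mapping $\Theta=P_Q(I-\lambda A)$ is averaged and fixes $0$. Hence $\|y\|^2\le\|\Theta y\|^2\le\|y\|^2-c\|y-\Theta y\|^2$ with $c>0$. So $\Theta y=y$ and $Sy=y$. ∎

**Lemma 2.2.** *(a) If $y_n,y'_n$ solve (2.1) with i.i.d. centered pairs of errors $(X_n,X'_n)$, then*
$$\mathbb E\|y_{n+1}-y'_{n+1}\|^2\le(1-\sigma\alpha_n)\mathbb E\|y_n-y_n'\|^2+\alpha_n\mathbb E\|X-X'\|^2.\tag{2.2}$$
*The same holds for (1.2) and (1.4). In particular, $\mu_t$ and $\pi_h$ exist and are unique in $\mathcal P_2$.*

*(b) If $X$ is bounded, each moment of $y_n$, $\mu_t$ and $\pi_h$ is bounded uniformly in $n$, $t$ and $h$.*

*Proof.* The deterministic part of (2.1) is a $(1-\sigma\alpha_n)$-contraction, and the error is centered and independent of the past. This gives (2.2). The invariant laws come from Banach's theorem in $\mathcal P_2$.

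For $p\ge4$, Taylor's formula gives
$$\mathbb E\|v+\sqrt\alpha X\|^p\le\|v\|^p+C\alpha(1+\|v\|^{p-2}).$$
The deterministic part $v$ of (2.1) satisfies $\|v\|^p\le(1-\sigma\alpha_n)\|y_n\|^p+C\alpha_n$ by convexity. Thus $\mathbb E\|y_{n+1}\|^p\le(1-\sigma\alpha_n/2)\mathbb E\|y_n\|^p+C\alpha_n$. The same argument applies to (1.4), and (b) follows. ∎

The next estimate is classical for Fejér monotone sequences [3] and for reflected paths [20].

**Lemma 2.3.** *Let $F$ be a finite dimensional subspace and $B=\{q_0+v:v\in F,\ \|v\|\le r\}$. If $T$ is nonexpansive and fixes $B$ pointwise, then*
$$2r\|P_F(x-Tx)\|\le\|x-q_0\|^2-\|Tx-q_0\|^2.\tag{2.3}$$
*Let $u_{n+1}=v_n+\xi_n$ with $v_n=\gamma_ng_n+(1-\gamma_n)T_nu_n$, where $\gamma_n\in[0,1]$ and each $T_n$ is such a mapping. Then*
$$\begin{aligned}\|u_b-q_0\|^2&+2r\sum_{n=a}^{b-1}\|P_F(u_n-T_nu_n)\|\\&\le\|u_a-q_0\|^2+\sum_{n=a}^{b-1}\big(\gamma_n\|g_n-q_0\|^2+\|\xi_n\|^2+2\langle v_n-q_0,\xi_n\rangle\big).\end{aligned}\tag{2.4}$$

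*Proof.* Expand $\|Tx-q_0-v\|^2\le\|x-q_0-v\|^2$ and optimize over $v$ to get (2.3). For (2.4), use $\|v_n-q_0\|^2\le\gamma_n\|g_n-q_0\|^2+\|T_nu_n-q_0\|^2$ and sum. ∎

The remaining lemmas are finite dimensional. The first is a well-known description of limit sets; compare [9].

**Lemma 2.4.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $T0=0$. Let $\Lambda$ be the set of all cluster points of its orbits, and let $V=\operatorname{span}\Lambda$. Then $\Lambda$ is closed and convex, and $\operatorname{dist}(T^nx,\Lambda)\to0$ uniformly on bounded sets. On $\Lambda$, the mapping $T$ agrees with an orthogonal mapping $U$ of $V$, and $U\Lambda=\Lambda$.*

*Proof.* The locally uniform cluster points of $\{T^n\}$ form a compact semigroup, which contains an idempotent $R=\lim T^{n_k}$. The set $\operatorname{Fix}R=R(\mathbb R^d)$ is closed, convex and $T$-invariant. The distance from $T^nx$ to it decreases to $0$ locally uniformly, so this set is $\Lambda$. Since $T^{n_k}\to I$ on $\Lambda$, the mapping $T$ is isometric there, and it extends to an orthogonal $U$. Finally, $U^{-1}=\lim U^{n_k-1}$ preserves $\Lambda$. ∎

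**Lemma 2.5.** *Let $\Lambda$ be a closed convex set with nonempty interior in a Euclidean space $V$. Let $\mathcal D$ be dense in $\operatorname{int}\Lambda$, and let $m:\mathcal D\to V$ be monotone. Then $m$ has a unique maximal monotone extension $\mathcal M$ with domain in $\Lambda$. Moreover, suppose that $y\in\Lambda$, $\kappa\in V$ and $c\ge0$ satisfy*
$$\langle y-q,\kappa-c\,m(q)\rangle\ge0\qquad(q\in\mathcal D).$$
*Then $\langle y-y',\kappa-cm'\rangle\ge0$ whenever $m'\in\mathcal My'$.*

*Proof.* For existence, add the normal cone $N_\Lambda$ to any maximal monotone extension. The resulting operator $\mathcal M$ is locally bounded on $\operatorname{int}\Lambda$. So at each interior point $q$ some $m_q\in\mathcal Mq$ is a limit of values of $m$, and $\langle y-q,\kappa-cm_q\rangle\ge0$.

Fix $q_0\in\mathcal D$ and take $q=(1-\varepsilon)(y+y')/2+\varepsilon q_0$. Adding $c\langle y'-q,m'-m_q\rangle\ge0$ gives
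$$\langle y-q,\kappa\rangle+c\langle y'-q,m'\rangle\ge\frac{2c\varepsilon}{1-\varepsilon}\langle q-q_0,m_q\rangle\ge\frac{2c\varepsilon}{1-\varepsilon}\langle q-q_0,m(q_0)\rangle.$$
Let $\varepsilon\to0$. The case $c=1$ also gives uniqueness. ∎

**Lemma 2.6** (Cépa [7]). *Let $\mathcal M$ be maximal monotone on a Euclidean space $V$, and suppose that $\Lambda=\overline{\operatorname{dom}\mathcal M}$ has nonempty interior. Let $\bar f:V\to V$ be a $\rho$-contraction, $W$ a Brownian motion with any covariance, and $Y_0\in\Lambda$ independent of $W$. There is a unique pair of continuous processes $(Y,K)$, with $Y_s\in\Lambda$ and $K$ of locally finite variation, such that*
$$Y_s=Y_0+\int_0^s(\bar f(Y_r)-Y_r)\,dr+W_s-K_s,\tag{2.5}$$
$$\langle Y_s-q,\,dK_s-m\,ds\rangle\ge0\quad\text{whenever }m\in\mathcal Mq.\tag{2.6}$$

By maximality, (2.6) says that the absolutely continuous part of $dK$ has its density in $\mathcal MY_s$, and that the singular part is directed along $N_\Lambda(Y_s)$. Two solutions with the same $W$ therefore satisfy $\|Y_s-Y_s'\|\le e^{-\sigma s}\|Y_0-Y_0'\|$ pathwise. Second moments stay finite by Itô's formula. Hence the transition kernels at positive times are strict contractions of $\mathcal P_2$. We denote their common invariant law by $\pi(\mathcal M)$. The case $\mathcal M=N_\Lambda$ is normal reflection.

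## 3. The implicit algorithm with tangent errors

**Theorem 3.1.** *Let $X$ take values in the closed span of $\Omega-\Omega$, and let $\lambda(t)$ stay in a compact subset of $(0,2\nu)$. Then $\mu_t$ and $\pi_h$ converge in $W_2$, as $t\to0$ and $h\to0$, to the same law $\pi$ on $\Omega$. In particular, $\pi$ depends only on $\Omega$, $f|_\Omega$ and $\Sigma$.*

We first suppose that $X$ is bounded and takes values in a finite dimensional subspace $F$ of $\operatorname{span}(\Omega-\Omega)$. Then $F$ is parallel to the affine hull of some polytope contained in $\Omega$. So $\Omega$ contains a ball $B$ as in Lemma 2.3, with center $q_0$ and radius $r>0$. The following lemma will also be used in Section 5.

**Lemma 3.2.** *For such $X$, fix $h\in(0,\frac12]$. Consider a sequence of blocks $(y_n)_{a\le n\le b}$ of solutions of (2.1), with uniformly bounded fourth moments and with all $\lambda_n$ in a compact subset of $(0,2\nu)$. Suppose that, along this sequence,*
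$$h':=\sum_{n=a}^{b-1}\alpha_n\to h,\qquad \max_{a\le n<b}\alpha_n+\sum_{n=a}^{b-2}\big(|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|\big)\to0.$$
*Then $H_n=W_2^2(\mathcal L(y_n),\pi_h)+3r^{-1}h^{1/3}\,\mathbb E\|y_n-q_0\|^2$ satisfies*
$$H_b\le e^{-\sigma h}H_a+Ch^{4/3}+o(1),$$
*where $C$ does not depend on $h$.*

*Proof.* We compare the whole block with one step of the ideal chain.

*Step 1: a pathwise inequality.* Let $Z$ have law $\pi_h$ and be optimally coupled with $y_a$, the pair being independent of $X_a,\dots,X_{b-1}$. Put
$$s_n=\frac1{h'}\sum_{j=a}^{n-1}\alpha_j,\qquad w_n=\sum_{j=a}^{n-1}\sqrt{\alpha_j}X_j,\qquad\omega=\max_n\|w_n\|,\qquad g=f(Z)-Z,$$
$$Z'=P_\Omega(Z+h'g+w_b),\qquad\zeta=Z+h'g+w_b-Z'\in N_\Omega(Z').$$
By the central limit theorem, $\mathcal L(w_b)$ tends in $W_2$ to the Gaussian law with covariance $h\Sigma$. Hence $\mathcal L(Z')\to\pi_h$ in $W_2$, and the pairs $(Z',\zeta)$ are tight in norm. Burkholder's inequality gives $\mathbb E\omega^p\le C_ph^{p/2}$.

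Define
$$q_n=Z+s_n(Z'-Z)\in\Omega,\qquad\beta_n=w_n-s_nw_b\in F,\qquad D_n=y_n-q_n-\beta_n.$$
Then $D_a=y_a-Z$ and $D_b=y_b-Z'$. Let $k_n=y_n-T_{\lambda_n}y_n$. Since $T_{\lambda_n}$ fixes $q_n$,
$$\|D_n-k_n\|^2\le\|D_n\|^2+2\langle k_n,\beta_n\rangle\le\|D_n\|^2+4\omega\|P_Fk_n\|.$$
Set $\eta_n=q_n+\beta_n-Z$, so that $\|\eta_n\|\le h'\|g\|+3\omega$. From (2.1),
$$D_{n+1}=(1-\alpha_n)(D_n-k_n)+\alpha_n\big(f(y_n)-f(Z)-\eta_n\big)+\frac{\alpha_n}{h'}\zeta.$$
The middle bracket has norm at most $\rho\|D_n\|+2\|\eta_n\|$. Convexity and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ now give
$$\|D_{n+1}\|^2\le(1-\sigma\alpha_n)\|D_n\|^2+4\omega\|P_Fk_n\|+\frac{4\alpha_n}{\sigma}\|\eta_n\|^2+\frac{2\alpha_n}{h'}\langle\zeta,D_{n+1}\rangle.$$
We have $D_{n+1}=y_{n+1}-Z'+(1-s_{n+1})(h'g+w_b-\zeta)-\beta_{n+1}$. Therefore
$$\langle\zeta,D_{n+1}\rangle\le\langle\zeta,y_{n+1}-Z'\rangle+3\omega\|P_F\zeta\|+\tfrac14h'^2\|g\|^2.$$
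Let $\theta_n$ be proportional to $\alpha_n\prod_{n<j<b}(1-\sigma\alpha_j)$, with $\sum_{n=a}^{b-1}\theta_n=1$. Put
$$\bar y=\sum_n\theta_ny_{n+1},\qquad\Xi=\|P_F\zeta\|+\sum_n\|P_Fk_n\|.$$
Iterating and taking expectations, we obtain
$$\mathbb E\|D_b\|^2\le e^{-\sigma h'}\mathbb E\|D_a\|^2+6\,\mathbb E[\omega\Xi]+Ch^2+2\,\mathbb E\langle\zeta,\bar y-Z'\rangle_+.\tag{3.1}$$

*Step 2: the term $\omega\Xi$.* Apply (2.4) to $y_n$, and apply (2.3) to $P_\Omega$ at the point $Z+h'g+w_b$. The last terms in (2.4) are martingale differences, and $\mathbb E\|Z'-q_0\|^2-\mathbb E\|Z-q_0\|^2\to0$. Hence $\mathbb E\,\Xi^2\le C$ and
$$2r\,\mathbb E\,\Xi\le\mathbb E\|y_a-q_0\|^2-\mathbb E\|y_b-q_0\|^2+Ch+o(1).$$
Also $\mathbb E[\omega^2;\ \omega>h^{1/3}]\le h^{-10/3}\mathbb E\omega^{12}\le Ch^{8/3}$. By the Cauchy–Schwarz inequality,
$$6\,\mathbb E[\omega\Xi]\le3r^{-1}h^{1/3}\big(\mathbb E\|y_a-q_0\|^2-\mathbb E\|y_b-q_0\|^2\big)+Ch^{4/3}+o(1).\tag{3.2}$$

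*Step 3: the last term of (3.1).* We use the averaging argument of Baillon's ergodic theorem [2]. With $T=T_{\lambda_a}$,
$$\|\bar y-T\bar y\|^2=\sum_n\theta_n\big(\|y_{n+1}-T\bar y\|^2-\|y_{n+1}-\bar y\|^2\big).$$
Here $\|y_{n+1}-T\bar y\|\le\|y_n-\bar y\|+\|y_{n+1}-Ty_n\|$, and the last term tends to $0$ in $L^2$, uniformly on the block. Moreover, $\max\theta_n+\sum|\theta_{n+1}-\theta_n|\to0$. Summation by parts gives $\mathbb E\|\bar y-T\bar y\|^2\to0$.

Let $\mathcal K$ be a compact subset of the graph of $N_\Omega$, and let $R,\varepsilon>0$. There is $\delta>0$, valid for all $\lambda$ in our compact set, such that
$$\|y\|\le R,\quad\|y-T_\lambda y\|\le\delta,\quad(z,\xi)\in\mathcal K\quad\Longrightarrow\quad\langle\xi,y-z\rangle\le\varepsilon.$$
Otherwise, passing to a weak limit and using Lemma 2.1, we would find $y\in\Omega$ and $\xi\in N_\Omega(z)$ with $\langle\xi,y-z\rangle\ge\varepsilon$.

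Since $(Z',\zeta)$ is tight, $\langle\zeta,\bar y-Z'\rangle_+\to0$ in probability. This variable is bounded in $L^2$, so its mean tends to $0$. The lemma follows from (3.1), (3.2) and $\mathcal L(Z')\to\pi_h$. ∎

*Proof of Theorem 3.1.* For $X$ as in Lemma 3.2, apply the lemma to the stationary chain with $\alpha_n\equiv t$ and $b-a=\lfloor h/t\rfloor$. Then $H_a=H_b$, so $\limsup_{t\to0}W_2^2(\mu_t,\pi_h)\le Ch^{1/3}$. In particular,
$$\lim_{h\to0}\limsup_{t\to0}W_2(\mu_t,\pi_h)=0.\tag{3.3}$$

A general $X$ is an $L^2$ limit of centered variables $X'$ taking finitely many values in $\operatorname{span}(\Omega-\Omega)$. By (2.2), replacing $X$ with $X'$ moves $\mu_t$ by at most $(\mathbb E\|X-X'\|^2/\sigma)^{1/2}$. The same holds for $\pi_h$, using Gaussian pairs with the covariance of $(X,X')$. So (3.3) holds in general. It shows that both families are Cauchy in $\mathcal P_2$ and have the same limit. ∎

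## 4. The implicit algorithm with arbitrary errors

In this section $\mathcal H=\mathbb R^d$, $X$ is bounded, and $\lambda(t)\equiv\lambda\in(0,2\nu)$. Let $T=T_\lambda$, and let $\Lambda,V,U$ be as in Lemma 2.4. Write $P=P_V$, and extend $U$ by the identity on $V^\perp$. Interiors and normal cones are taken in $V$. Put
$$\bar f(y)=\lim_{N\to\infty}\frac1N\sum_{n<N}U^{-n-1}Pf(U^ny),\qquad\bar\Sigma=\lim_{N\to\infty}\frac1N\sum_{n<N}U^{-n}P\Sigma PU^n,$$
$$\vartheta=\tfrac12\,\mathbb E\|X-PX\|^2.$$
The two limits are Haar averages over the compact group generated by $U$. They hold uniformly in the starting index, and locally uniformly in $y$. If $S$ is averaged, for instance if $S=I$, the orbits of $T$ converge. Then simply $\Lambda=\Omega$, $U=I$, $\bar f=Pf$ and $\bar\Sigma=P\Sigma P$.

Let $\mathcal B$ be the class of maximal monotone operators $\mathcal M$ on $V$ that commute with $U$, satisfy $\overline{\operatorname{dom}\mathcal M}=\Lambda$, and obey
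$$\langle m,q-y\rangle\le\vartheta\qquad(m\in\mathcal My,\ q\in\Lambda).\tag{4.1}$$
The law $\pi(\mathcal M)$ is formed with $\bar f$ and with a Brownian motion of covariance $\bar\Sigma$. Set $\Pi=\{\pi(\mathcal M):\mathcal M\in\mathcal B\}$.

**Theorem 4.1.** *Let $\mathcal H=\mathbb R^d$, let $X$ be bounded, and let $\lambda\in(0,2\nu)$ be constant.*

*(a) The family $\{\mu_t\}$ is relatively compact in $\mathcal P_2$, and all its cluster points as $t\to0$ belong to $\Pi$.*

*(b) If $T$ is piecewise affine, or $\vartheta=0$, or $\Lambda=V$, then $\mu_t\to\pi(N_\Lambda)$.*

Piecewise affine means affine on each of finitely many polyhedra that cover the domain. This holds for $T$ when $Q$ is a polyhedron and $S$ and $A$ are piecewise affine.

*Proof.* Compactness follows from Lemma 2.2(b). Let $t_i\to0$ and $\mu_{t_i}\to\mu$. We write $t=t_i$ and pass to subsequences freely. Besides the stationary chain $(y_n)_{n\ge0}$, we use the chain without viscosity
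$$z^q_0=q,\qquad z^q_{n+1}=Tz^q_n+\sqrt t\,X_n.$$

*Step 1: a priori bounds.* Set $T_n=U^{-n-1}TU^n$ and $\xi_n=\sqrt t\,U^{-n-1}X_n$. Each $T_n$ fixes $\Lambda$ pointwise. The sequences $u_n=U^{-n}y_n$ and $\tilde z_n=U^{-n}z_n^q$ satisfy
$$u_{n+1}=T_nu_n+tg_n+\xi_n,\qquad\tilde z_{n+1}=T_n\tilde z_n+\xi_n,$$
where $g_n=U^{-n-1}f(U^nu_n)-T_nu_n$.

We consider indices $n\le2/t$. For fixed $q$, both chains have bounded moments there, by Lemma 2.2(b) and its proof. Apply (2.4) with $F=V$, together with Burkholder's inequality. This shows that
$$\max_n\|u_n\|\quad\text{and}\quad\sum_n\|P(u_n-T_nu_n)\|\tag{4.2}$$
are bounded in every $L^p$, uniformly in $t$.

Next, $\delta=\max_n\operatorname{dist}(u_n,\Lambda)$ tends to $0$ in probability, and hence in every $L^p$. Indeed, on the event $\max\|y_n\|\le R$ we have $\|y_{n+N}-T^Ny_n\|\le C_RN\sqrt t$. For large fixed $N$, Lemma 2.4 therefore controls the indices $n\ge N$. Stationarity then controls the index $0$. The remaining indices follow because $T$ does not increase the distance to $\Lambda$. Both assertions hold for $\tilde z_n$ as well, when $q\in\Lambda$.

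Finally, let $\tau$ be a stopping time. Expanding the squared distance to the common fixed point $P_\Lambda u_\tau$ gives
$$\mathbb E\|u_{\tau+j}-u_\tau\|^2\le C(\mathbb E\delta^2+jt).\tag{4.3}$$
Likewise $\mathbb E\|\tilde z_j-q\|^2\le Cjt$ for $q\in\Lambda$.

*Step 2: the limit process.* Put $w_n=\sum_{j<n}P\xi_j$. For $0\le s\le1$ and $n=\lfloor s/t\rfloor$, consider
$$\Big(Pu_n,\ w_n,\ \sum_{j<n}P(u_j-T_ju_j)\Big).$$
The first component is tight by (4.3) and Aldous's criterion [4], and its jumps tend to $0$. The second converges in law to a Brownian motion with covariance $\bar\Sigma$. By asymptotic equicontinuity and the definition of $\bar f$,
$$\max_{n\le 1/t}\Big\|t\sum_{j<n}\big(Pg_j-\bar f(Pu_j)+Pu_j\big)\Big\|\to0\quad\text{in probability}.$$
So the triple converges in law to a continuous process $(Y,W,K)$ satisfying (2.5). Here $Y_s\in\Lambda$, and $Y_0$ has law $\mu$ and is independent of $W$. By (4.2), the total variation of $K$ has moments of all orders.

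*Step 3: construction of $\mathcal M$.* For each $\varepsilon>0$, the integers $L$ with $\|U^L-I\|<\varepsilon$ have bounded gaps. So for each $h=2^{-j}$ we can choose integers $L_i$ with $t_iL_i\to h$ and $U^{L_i}\to I$. Stationarity then gives $\mathcal L(Y_h)=\mu$.

The mappings $q\mapsto\mathbb Ez^q_{L_i}$ are nonexpansive. Along a diagonal subsequence they converge locally uniformly on $\Lambda$ to nonexpansive mappings $G_h:\Lambda\to\Lambda$. We have $G_hU=UG_h$, because $z_1^q=Uq+O(\sqrt t)$ and $z^q_{L_i+1}-Uz^q_{L_i}\to0$ in $L^1$. Thus $M_h=(I-G_h)/h$ is monotone and commutes with $U$.

Let $q\in\Lambda$ and $p\in\operatorname{int}\Lambda$. Choose $\varepsilon>0$ so that $\Lambda$ contains the ball of $V$ with center $p$ and radius $2\varepsilon$. Let $\tau$ be the first index with $\|w_\tau\|>\varepsilon$. For small $t$, the martingale $p_n=p+w_{n\wedge\tau}$ stays in $\Lambda$, so $T_np_n=p_n$. Before time $\tau$, only the transversal error separates it from $\tilde z_n$. Hence
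$$\mathbb E\|\tilde z_{n+1}-p_{n+1}\|^2\le\mathbb E\|\tilde z_n-p_n\|^2+2\vartheta t+Ct\,\mathbb P(\tau\le n).$$
Doob's inequality gives $\mathbb P(\tau\le L_i)\le C_ph$. By Jensen's inequality, $\|G_hq-p\|^2\le\|q-p\|^2+2\vartheta h+C_ph^2$. Therefore
$$\langle M_hq,p-q\rangle\le\vartheta+C_ph.\tag{4.4}$$
In particular, $M_hq$ stays bounded as $h\to0$ when $q\in\operatorname{int}\Lambda$.

Fix a countable dense set $\mathcal D\subset\operatorname{int}\Lambda$ with $U\mathcal D=\mathcal D$. Along a sequence of values $h\to0$, we have $M_hq\to m(q)$ for all $q\in\mathcal D$. Let $\mathcal M$ be the extension of $m$ given by Lemma 2.5. By uniqueness, it commutes with $U$.

To check (4.1), take $m'\in\mathcal My$, $p\in\operatorname{int}\Lambda$ and $q=y+\varepsilon(p-y)$. With $m_q$ as in the proof of Lemma 2.5, monotonicity and (4.4) give
$$\langle m',p-y\rangle\le\langle m_q,p-y\rangle\le\frac{\vartheta}{1-\varepsilon}.$$
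Thus $\mathcal M\in\mathcal B$.

*Step 4: identification of $K$.* Fix $q\in\mathcal D$ and $s=kh<1$, and put $a=kL_i$ and $b=a+L_i$. Start the recursion for $\tilde z_n$ from $q$ at time $a$, with the same errors as $u_n$. Since $U^a$ and $U^b$ tend to $I$, the conditional mean of $\tilde z_b$ given the past at time $a$ is deterministic and tends to $G_hq$.

The difference $\Delta_n=u_n-\tilde z_n$ satisfies $\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2+2t\langle g_n,\Delta_{n+1}\rangle$. Sum over $n$ and use $\|\Delta_b\|^2\ge\|\Delta_a\|^2+2\langle\Delta_a,\Delta_b-\Delta_a\rangle$. This gives
$$\Big\langle u_a-q,\ \sum_{n=a}^{b-1}(u_n-T_nu_n-\xi_n)+\tilde z_b-q\Big\rangle\ge-t\sum_{n=a}^{b-1}\langle g_n,\Delta_{n+1}-\Delta_a\rangle.$$
By (4.3), the right side has $L^1$ norm at most $Ch^{3/2}+o(1)$. On the left, the second factor is bounded in $L^2$, and $\|u_a-Pu_a\|\le\delta$.

Let $0\le\Phi\le1$ be a continuous function of the process at finitely many times before $s$. Multiply by $\Phi$, take expectations and let $i\to\infty$. We obtain
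$$\mathbb E\big[\Phi\,\langle Y_s-q,\ K_{s+h}-K_s-hM_hq\rangle\big]\ge-Ch^{3/2}.$$
Sum this over the multiples $s$ of $h$ in an interval with dyadic endpoints, and let $h\to0$ along the chosen sequence. It follows that
$$s\longmapsto\int_0^s\langle Y_r-q,\ dK_r-m(q)\,dr\rangle$$
is a submartingale. It is continuous and of finite variation, so it is nondecreasing.

Now apply Lemma 2.5, taking for $\kappa$ and $c$ the densities of $dK$ and $ds$ with respect to $|dK|+ds$. This gives (2.6). So $Y$ is the process of Lemma 2.6. Since $\mathcal L(Y_0)=\mathcal L(Y_h)=\mu$, we conclude that $\mu=\pi(\mathcal M)$. This proves (a).

*Step 5: $\mathcal M$ is determined locally.* We claim the following.

$(*)$ *Let $q\in\mathcal D$, $\tilde z_0=q$ and $\varepsilon>0$, and let $\mathcal C\subset V$ be compact and convex. Suppose that, for large $i$, we have $P(\tilde z_n-T_n\tilde z_n)\in t_i\mathcal C$ whenever $n\ge1$ and $\|\tilde z_n-q\|\le\varepsilon$. Then $m(q)\in\mathcal C$.*

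Indeed,
$$hM_hq=\lim_i\mathbb E\sum_{n<L_i}P(\tilde z_n-T_n\tilde z_n),$$
and the term $n=0$ vanishes. Consider the event on which $\|w_n\|$ and $\operatorname{dist}(\tilde z_n,\Lambda)$ are at most $\varepsilon/3$ for all $n\le L_i$. For small $h$, induction shows that $\|\tilde z_n-q\|\le\varepsilon$ throughout on this event. The sum then lies in $(L_i-1)t_i\mathcal C$. The complementary event has probability at most $Ch^4+o(1)$, so by (4.2) it contributes at most $Ch^2+o(1)$. Hence $\operatorname{dist}(M_hq,\mathcal C)\le Ch$, which proves $(*)$.

*Step 6: proof of (b).* If $\vartheta=0$ or $\Lambda=V$, then (4.1) forces $\mathcal M=N_\Lambda$.

Suppose that $T$ is piecewise affine, and let $p\in\operatorname{int}\Lambda$. By (2.3) with center $p$, the piecewise affine mapping $x\mapsto P(x-U^{-1}Tx)$ is $O(\|x-p\|^2)$. It therefore vanishes near $p$. So it vanishes on a neighbourhood of the compact closure of $\{U^nq\}$, for each $q\in\mathcal D$. Now $(*)$ with $\mathcal C=\{0\}$ gives $m=0$, and $\mathcal M=N_\Lambda$ by Lemma 2.5. ∎

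**Remark.** If $\Omega$ is finite dimensional, the law $\pi$ of Theorem 3.1 is $\pi(N_\Omega)$. To see this, apply Theorems 3.1 and 4.1(b) in the space $V=\operatorname{span}\Omega$, with $Q=V$, $S=P_\Omega$, $A=0$, the contraction $P_Vf$, and a bounded error of covariance $\Sigma$. These changes do not affect $\pi_h$.

We now show that part (a) cannot be improved in general.

**Theorem 4.2.** *Let $\Lambda\ni0$ be a closed convex subset of $\mathbb R^d$, and let $U$ be an orthogonal mapping of $V=\operatorname{span}\Lambda$ with $U\Lambda=\Lambda$. Let $Q=\mathbb R^d$ and $A=0$, and let $f$ be any contraction. Suppose that $X$ is bounded and that $\|X-PX\|$ is a positive constant. Then there is a nonexpansive mapping $S:\mathbb R^d\to\Lambda$, equal to $U$ on $\Lambda$, for which the set of cluster points of $\mu_t$ as $t\to0$ is exactly $\Pi$.*

*Proof.* Let $\mathcal M\in\mathcal B$. Let $Y$ and $Y'$ solve (2.5)–(2.6) for $\mathcal M$ and $(1-\varepsilon)\mathcal M$, with the same $W$. Monotonicity and (4.1) give $\langle Y-Y',dK-dK'\rangle\ge-\varepsilon\vartheta\,ds$. Hence
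$$W_2^2\big(\pi(\mathcal M),\pi((1-\varepsilon)\mathcal M)\big)\le\varepsilon\vartheta/\sigma.$$
We can therefore choose $\mathcal M_k\in\mathcal B$, satisfying (4.1) with constants $\vartheta_k<\vartheta$, whose laws are dense in $\Pi$. We list each of these operators infinitely often. Choose $t_k\downarrow0$ so quickly that
$$\vartheta_kt_k+\vartheta t_l\le\vartheta\big(\sqrt{t_k}-\sqrt{t_l}\big)^2\qquad(l>k).$$
Define $Rx=x$ on $\Lambda$, and
$$Rx=(I+t_k\mathcal M_k)^{-1}Px\quad\text{on}\quad C_k=\{x:\|x-Px\|^2=2\vartheta t_k\}.$$

The mapping $R$ is nonexpansive on each of these sets. For $x\in C_k$ and $x'\in C_l$ with $l>k$, write $Px=Rx+t_km$ and $Px'=Rx'+t_lm'$. Then
$$\|Px-Px'\|^2\ge\|Rx-Rx'\|^2+2\langle t_km-t_lm',Rx-Rx'\rangle\ge\|Rx-Rx'\|^2-2\vartheta_kt_k-2\vartheta t_l.$$
Since $\|(I-P)(x-x')\|^2\ge2\vartheta(\sqrt{t_k}-\sqrt{t_l})^2$, we get $\|Rx-Rx'\|\le\|x-x'\|$. The case $x'\in\Lambda$ is the same computation with $t_l=0$. Extend $R$ to $\mathbb R^d$ by Kirszbraun's theorem, and set $S=UP_\Lambda R$. The objects that Lemma 2.4 attaches to $S$ are the given $\Lambda$ and $U$.

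Fix an operator $\mathcal M$ in the list, and run the proof of Theorem 4.1 along those $t_k$ for which $\mathcal M_k=\mathcal M$. For $n\ge1$, the chain $z_n^q$ lies in $C_k$. Since $\mathcal M$ commutes with $U$,
$$t_k^{-1}P(\tilde z_n-T_n\tilde z_n)\in\mathcal M\big((I+t_k\mathcal M)^{-1}P\tilde z_n\big).$$
At interior points, $\mathcal M$ is upper semicontinuous with compact convex values. So $(*)$ applies with $\mathcal C$ equal to any compact convex neighbourhood of $\mathcal Mq$. Thus $m(q)\in\mathcal Mq$ on $\mathcal D$, and Lemma 2.5 identifies the limit operator as $\mathcal M$.

Every $\pi(\mathcal M_k)$ is therefore a cluster point. The cluster set is closed and contained in $\Pi$, so it equals $\Pi$. ∎

## 5. The convergence of the explicit algorithm

**Theorem 5.1.** *Let $\{x_n\}$ be generated by (1.2) from any $x_1\in Q$.*

*(a) Assume (C1)–(C4), and let $X$ take values in the closed span of $\Omega-\Omega$. Then $\mathcal L(x_n)$ converges in $W_2$ to the law $\pi$ of Theorem 3.1.*

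*(b) Assume (C1), (C5) and $\lambda_n\equiv\lambda\in(0,2\nu)$. Then $W_2(\mathcal L(x_n),\mu_{\alpha_n})\to0$, and $\mathcal L(x_n)$ has the same cluster points as $\mu_t$. Consequently, if $\mathcal H=\mathbb R^d$ and $X$ is bounded, Theorems 4.1 and 4.2 hold with $\mathcal L(x_n)$ in place of $\mu_t$.*

*Proof.* (a) First take $X$ as in Lemma 3.2, and fix $h$. For each large $b$, choose $a=a(b)\to\infty$ with $\sum_{n=a}^{b-1}\alpha_n\to h$. By (C1)–(C4) and Lemma 2.2(b), Lemma 3.2 applies to these blocks. Taking upper limits gives $\limsup H_n\le Ch^{1/3}$. Since $\pi_h\to\pi$, the assertion holds for such $X$. The general case follows from (2.2), as in the proof of Theorem 3.1.

(b) Let $b\to\infty$, and let $t$ vary with $b$ so that $t/\alpha_b\to1$. Fix $L>0$ and choose $a$ with $\sum_{n=a}^{b-1}\alpha_n\to L$. By (C5), $\alpha_n/t\to1$ uniformly for $a\le n\le b$.

From time $a$, couple $y_n$ with the stationary chain $y_n'$ of parameter $t$, using the same errors. Both chains have bounded second moments. For $d_n=\mathbb E\|y_n-y_n'\|^2$ we get
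$$d_{n+1}\le(1-\sigma\alpha_n)d_n+C\frac{(\alpha_n-t)^2}{\alpha_n}=(1-\sigma\alpha_n)d_n+o(\alpha_n).$$
Thus $\limsup W_2^2(\mathcal L(y_b),\mu_t)\le Ce^{-\sigma L}$, where $L$ is arbitrary. Finally, for any $t\to0$, the first index $b$ with $\alpha_b\le t$ satisfies $t/\alpha_b\to1$. So the cluster sets coincide. ∎

As a consequence, (1.2) samples from $\Omega$ without projecting onto it.

**Corollary 5.2.** *Let $\mathcal H=\mathbb R^d$ and $\Sigma=2\tau I$ with $\tau>0$, and let $f=I-\nabla\psi$ on $\Omega$ for a $C^1$ function $\psi$. Assume one of the following:*

1. *$\Omega$ has nonempty interior, and (C1)–(C4) hold.*
2. *$Q$ is a polyhedron, $S$ and $A$ are piecewise affine, $S$ is averaged, $X$ is bounded, $\lambda_n\equiv\lambda\in(0,2\nu)$, and (C1) and (C5) hold.*

*Then $\mathcal L(x_n)$ converges in $W_2$ to the law $\gamma$ on $\Omega$ whose density, with respect to Lebesgue measure on the affine hull of $\Omega$, is proportional to $e^{-\psi/\tau}$. Moreover, with $s_N=\sum_{n\le N}\alpha_n$, the measures $s_N^{-1}\sum_{n\le N}\alpha_n\delta_{x_n}$ converge weakly to $\gamma$ almost surely.*

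*Proof.* By Theorems 5.1 and 4.1(b) and the Remark, the limit is $\pi(N_\Omega)$. The corresponding process is the reflected Langevin diffusion, whose invariant law is $\gamma$; see [6, 13].

Let $\phi$ be bounded and $1$-Lipschitz. Replacing $X_j$ with $X_j'$ changes $\sum_{n\le N}\alpha_n\phi(x_n)$ by at most $\sigma^{-1}\sqrt{\alpha_j}\|X_j-X_j'\|$. By the Efron–Stein inequality, this sum has variance at most $Cs_N$. The Borel–Cantelli lemma gives almost sure convergence of the averages along indices with $k^2\le s_{N_k}\le k^2+1$. Boundedness of $\phi$ extends this to all $N$. It remains to let $\phi$ run through a countable convergence-determining family. ∎

The second case includes gradient projection for every solvable convex quadratic program, whatever the dimension of its solution set.

## 6. Examples

**A limit that remembers $S$.** Take $Q=\mathbb R^2$, $A=0$, $f=0$ and $\alpha_n=n^{-1/2}$. Let $\Omega=[0,\infty)\times\{0\}$, and let $X$ be uniform on the circle of radius $2$. Then $\Sigma=2I$ and $\vartheta=1$.

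For $S=P_\Omega$, Corollary 5.2 gives a limit density proportional to $e^{-s^2/2}$ on the half-line. The mapping $Sx=(\|x\|,0)$ has the same fixed points. By rotation invariance, $\|x_n\|$ then has the same law as for $S=I$, so the limit density is $se^{-s^2/2}$. This is $\pi(\mathcal M)$ for the logarithmic barrier $\mathcal M(s)=-1/s$, which attains equality in (4.1) at $q=0$.

Now let $X$ be uniform on the four points $(\pm\sqrt2,\pm\sqrt2)$. Theorem 4.2 provides one mapping $S$ for which both laws are cluster points. So $\mathcal L(x_n)$ need not converge.

**May's test problem.** In [15, Section 5], $Q=\mathbb R^2_+$, $S=I$, $A$ is affine, $\lambda=0.1$, and $X$ is uniform on $[-1,1]^2$. The solution set is the segment $\{x\in Q:x_1+x_2=2.6\}$. The contraction $f$ is constant on it, and $q^*\approx(0.9647,1.6353)$.

Take $\alpha_n=n^{-\theta}$ with $0<\theta<1$, and errors $e_n=n^{-\beta}X_n$. The experiment in [15] uses $\beta=2$. For every $\beta>\theta/2$, the iterates tend to $q^*$ in mean square. For $\beta=\theta/2$, Corollary 5.2 applies with $\tau=1/6$. The first coordinate of $x_n$ then has a limit density proportional to
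$$\exp\big(-6(s-q_1^*)^2\big),\qquad0\le s\le2.6.$$

Condition (C5) excludes $\alpha_n=1/n$, so for that choice our results cover tangent errors only.
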